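\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Tight Iteration Bounds for Penalized $\ell_1$-Gradient Descent\\ with Application to Sparse PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \texttt{NL1} method of Anikin et al.\ solves the PageRank problem by $\ell_1$-gradient descent with a quadratic penalty on negative coordinates. Its known bound is $O(n\log n+\eps^{-2})$ iterations. We show that the dimension term, including the logarithm, is necessary. Fix the penalty and keep the step sizes between a positive constant and the prescribed value. Over chains with at most $n$ states and degree bounded by a sufficiently large constant, the worst-case number of iterations is $\Theta(n\log n+\eps^{-2})$ whenever $n\le\eps^{-2-\alpha}$. The degree threshold and the small exponent $\alpha>0$ depend on the penalty and the smallest step size. If the method instead stops once its iterate, rounded to the simplex, has Euclidean residual at most $\eps$, the worst case is $\Theta(m\log m+\eps^{-2})$ with $m=\min\{n,\eps^{-2}\}$, for every $n\ge2$. The lower bounds hold for every tie-breaking rule. They come from an explicit chain on which the $\ell_1$ norm of the iterates grows polynomially in $n$.
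\end{abstract}

\section{Introduction}

In this paper, we determine how far the analysis of a greedy method for sparse PageRank can be improved. Given a row-stochastic matrix $P\in\mathbb R^{n\times n}$ and $A=P^\top-I$, the task is to find a point $x$ of the unit simplex $\Delta_1^n$ with $\|Ax\|_2\le\eps$. Anikin et al.~\cite{anikin} give two methods for this task whose iterations are cheap on graphs of bounded degree. The first, \texttt{NL1}, replaces the constraint $x\ge0$ by a penalty and applies gradient descent in the $\ell_1$ norm to
\begin{equation}\label{eq:f}
f_\gamma(x)=\frac12\|Ax\|_2^2+\frac\gamma2\|x_-\|_2^2\to\min_{e^\top x=1},\qquad\gamma>0.
\end{equation}
The second, \texttt{S-FW}, is a version of the Frank--Wolfe method \cite{jaggi} and stays in the simplex.

The two guarantees differ. The \texttt{S-FW} method needs $O(\eps^{-2})$ iterations \cite[Theorem 3.1]{anikin}, whereas the bound for \texttt{NL1} is $O(n\log n+\eps^{-2})$ iterations \cite[Theorem 2.2]{anikin}. The extra term arises because the standard rate of gradient descent in a general norm involves the radius of a level set \cite{allen}, and the level sets of $f_\gamma$ can have $\ell_1$ radius of order $\sqrt n$. One might expect this term to be an artifact of the proof. Every minimizer is within $\ell_1$ distance $2$ of the starting point, and in the experiments of \cite{anikin} with banded matrices the iteration count stops growing with $n$. We prove that the term is real.

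One line of related work concerns upper bounds for greedy coordinate methods. Nutini et al.~\cite{nutini} analyze the Gauss--Southwell rule under strong convexity. Beck~\cite{beck} gives sublinear rates for greedy two-coordinate descent under a sum constraint. Ramesh et al.~\cite{ramesh} study the same update as \texttt{NL1} and prove a linear rate under a Polyak--\L{}ojasiewicz condition in the $\ell_1$ norm. These results do not decide whether the dimension term is necessary for~\eqref{eq:f}.

The closest lower bounds come from greedy approximation. Livshitz and Temlyakov~\cite{lt} showed that matching pursuit can converge polynomially more slowly than $k^{-1/2}$, and Klusowski and Siegel~\cite{ks} found the sharp exponent. Livshitz~\cite{livshitz} obtained slow convergence for dictionaries of bounded cumulative coherence. Siegel and Xu~\cite{sx} showed that orthogonal greedy iterates can be unbounded in the variation norm. The principle that a greedy method is slowed by the growth of its coefficients comes from this literature. Its examples, however, design the dictionary freely and have no penalty. Here the dictionary consists of the columns of a sparse matrix $P^\top-I$, and the penalty acts directly against such growth: on the hyperplane, $\|x\|_1=1+2\|x_-\|_1$. We know of no earlier example of this kind for problem~\eqref{eq:f}.

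\subsection{Contribution}

Fix $\gamma>0$. Allow any step sizes between a fixed $\eta>0$ and the value prescribed in \cite{anikin}, and let the degree bound be a constant $d\ge d_0(\gamma,\eta)$. Worst cases are taken over chains with at most $n$ states. We prove the following, with a constant $\alpha=\alpha(\gamma,\eta)>0$.
\begin{enumerate}
\item With its original stopping rule, \texttt{NL1} takes $\Theta(n\log n+\eps^{-2})$ iterations in the worst case for all $n\le\eps^{-2-\alpha}$. In high dimension it is therefore polynomially slower than \texttt{S-FW}.
\item If the stopping rule is applied to the iterate rounded to the simplex, the worst case becomes $\Theta(m\log m+\eps^{-2})$, where $m=\min\{n,\eps^{-2}\}$. This change improves the bound of \cite{anikin} to the dimension-free $O(\eps^{-2}\log(1/\eps))$, and the logarithm cannot be removed.
\item The dimension terms in both lower bounds come from one explicit family of chains, on which every run reaches $\ell_1$ norm $\Omega(n^{\alpha/2})$. After a small perturbation, the chains are irreducible and aperiodic and still give the same iteration bounds.
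\end{enumerate}
Table~\ref{tab} compares the bounds. Our results count the iterations of this particular method. They do not limit other algorithms, such as \texttt{S-FW} or the almost-linear-time solver of \cite{cohen}.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Algorithm} & \textbf{Range} & \textbf{Iterations} & \textbf{Objective}\\\hline
\texttt{S-FW}, \cite{anikin} & all $n$ & $O(\eps^{-2})$ & $\|Ax\|_2\le\eps$\\\hline
\texttt{NL1}, \cite{anikin} & all $n$ & $O(n\log n+\eps^{-2})$ & $f_\gamma(x)\le\eps^2$\\\hline
\texttt{NL1}, this paper & $n\le\eps^{-2-\alpha}$ & $\Theta(n\log n+\eps^{-2})$ & $f_\gamma(x)\le\eps^2$\\\hline
\texttt{NL1}, this paper & $n\le\eps^{-2}$ & $\Theta(n\log n+\eps^{-2})$ & $\|A\hat x\|_2\le\eps$\\\hline
\texttt{NL1}, this paper & $n\ge\eps^{-2}$ & $\Theta(\eps^{-2}\log(1/\eps))$ & $\|A\hat x\|_2\le\eps$\\\hline
\end{tabular}
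\caption{Worst-case iteration counts for fixed $\gamma$, $\eta$ and $d\ge d_0(\gamma,\eta)$. Here $\hat x$ is the rounded iterate.}\label{tab}
\end{table}

\subsection{Paper structure and notation}

Section~\ref{sec:upper} recalls the method and gives the upper bounds. Section~\ref{sec:hard} constructs the hard chain, and Section~\ref{sec:main} combines the two. Technical proofs are in the appendix.

We write $x^i$ for a coordinate, $x_k$ for an iterate, $e$ for the all-ones vector, and $e_i$ for a coordinate vector. The positive and negative parts of $x$ are $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. If $e^\top x=1$, then $\|x_+\|_1\ge1$, and the \emph{rounded point} is $\hat x=x_+/\|x_+\|_1\in\Delta_1^n$. A matrix is \emph{$d$-sparse} if each row and each column has at most $d$ non-zero entries. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\eta$ and may change from line to line. Constants in upper bounds for the rounded point may also depend on~$d$.

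\section{$\ell_1$-Gradient descent and upper bounds}\label{sec:upper}

The \texttt{NL1} method starts at a vertex $x_0$ of the simplex. With $g=\nabla f_\gamma(x_k)=A^\top Ax_k-\gamma(x_k)_-$, it selects $i_+\in\argmax_ig^i$ and $i_-\in\argmin_ig^i$ and sets
\begin{equation}\label{eq:step}
x_{k+1}=x_k+h_k(e_{i_-}-e_{i_+}),\qquad h_k=\eta_k\omega_k,\qquad\omega_k=g^{i_+}-g^{i_-}.
\end{equation}
This is the step of \cite[Lemma 2.1]{anikin}, where $\eta_k=1/(4+4\gamma)$. We say that $i_+$ is \emph{lowered} and $i_-$ is \emph{raised}.

Fix $0<\eta\le1/(4+4\gamma)$. A \emph{run} is any sequence produced by \eqref{eq:step}, with arbitrary tie-breaking and arbitrary step sizes $\eta_k\in[\eta,1/(4+4\gamma)]$. We consider two stopping rules:
\[
\text{(S1)}\quad f_\gamma(x_k)\le\eps^2,\qquad\qquad\text{(S2)}\quad\|A\hat x_k\|_2\le\eps.
\]
Rule (S1) is the one in \cite{anikin}, where rounding appears as a final step. The next lemma shows that progress is governed by the mass $b_k=\|(x_k)_+\|_1$.

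\begin{lemma}\label{lem:descent}
Let $f_k=f_\gamma(x_k)$ and $\nu=3\gamma/(4+4\gamma)$. Every run satisfies $f_0\le1$, $2f_k\le\omega_kb_k$, and
\begin{equation}\label{eq:descent}
f_{k+1}\le f_k-\nu h_k\omega_k\le f_k-4\nu\eta f_k^2/b_k^2.
\end{equation}
\end{lemma}
\begin{proof}
Each column of $A$ has Euclidean norm at most $\sqrt2$. Hence $f_0\le1$ and
\[
f_{k+1}\le f_k-h_k\omega_k+(4+\gamma)h_k^2\le f_k-\nu h_k\omega_k.
\]
For a stationary distribution $\pi$ we have $g^\top\pi=-\gamma(x_k)_-^\top\pi\le0$, so $g^{i_-}\le0$. Therefore
\[
2f_k=g^\top x_k\le b_kg^{i_+}-(b_k-1)g^{i_-}\le\omega_kb_k.
\]
Together with $h_k\ge\eta\omega_k$, this gives the second inequality in \eqref{eq:descent}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P$ be a $d$-sparse stochastic matrix with at most $n$ states, $n\ge2$. Let $0<\eps\le1/8$ and $m=\min\{n,\eps^{-2}\}$. Every run meets \textup{(S1)} within
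\[
O\big(\min\{n\log n+\eps^{-2},\ \eps^{-2-2/\nu}\}\big)
\]
iterations, and meets \textup{(S2)} within $O(m\log m+\eps^{-2})$ iterations.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound $O(n\log n+\eps^{-2})$ is due to \cite{anikin}, and we reprove it for our range of step sizes. The bound $O(\eps^{-2-2/\nu})$ adapts an argument of DeVore and Temlyakov~\cite{dt}.

\textit{Discussion.} If $b_k$ stayed bounded, \eqref{eq:descent} would give $f_k=O(1/k)$. Any example that needs more than $O(\eps^{-2})$ iterations must therefore drive the iterates arbitrarily far from the simplex in the $\ell_1$ norm, while the penalty tends to zero.

\section{A hard chain of bounded degree}\label{sec:hard}

Put $\kappa=\gamma\eta<1/4$. Let $\tau$ be the largest reciprocal of an integer with $\tau\le\min\{\kappa/100,\,1/(2\sqrt\gamma)\}$, and set
\[
\delta=\tau^4,\qquad\theta=\tau^7,\qquad D=2\tau^{-11},\qquad\text{so that}\quad\delta\theta D=2.
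\]
Take an integer $J\ge1/\tau$ and let $M=JD$. The chain has $M$ states called \emph{carriers}, indexed modulo $M$ and split into $J$ groups $G_1,\dots,G_J$ of $D$ consecutive carriers. For each $j$ there are two more states, $q_j$ and $s_j$. We call $G_j\cup\{q_j,s_j\}$ the $j$-th \emph{block}.

Let $Q$ be the matrix with zero row sums whose non-zero off-diagonal entries are
\[
Q_{i,i+1}=\tau,\qquad Q_{i,s_j}=\theta\quad(i\in G_j),\qquad Q_{q_j,s_j}=\delta_j,\qquad Q_{s_j,q_j}=\tau.
\]
Here $\delta_j=\delta$ for $j\ge2$, and $\delta_1=\theta/3$. The instance is
\begin{equation}\label{eq:P}
P=I+\sqrt\gamma\,Q,\qquad x_0=e_{q_1}.
\end{equation}
Thus the carriers form a directed cycle, and each group leaks into a closed pair of states. The matrix $P$ is stochastic and $(D+2)$-sparse, and its diagonal is positive.

From now on we use the normalized objective
\[
F(x)=f_\gamma(x)/\gamma=\tfrac12\|Q^\top x\|_2^2+\tfrac12\|x_-\|_2^2,
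\]
and write $g=\nabla F(x)$, $u=\max g$, and $v=-\min g$. The length of a step satisfies
\begin{equation}\label{eq:h}
\kappa(u+v)\le h\le(u+v)/4.
\end{equation}
For a carrier $i$, put $t_i=-x^i$, and call $i$ \emph{active} if $t_i>0$. For a block, put
\[
y_j=\theta\sum_{i\in G_j}t_i,\qquad z_j=\delta_jx^{q_j}-\tau x^{s_j},\qquad\xi_j=2z_j-y_j.
\]
The residual $r=Q^\top x$ has coordinates
\begin{equation}\label{eq:r}
r^i=(\tau+\theta)t_i-\tau t_{i-1},\qquad r^{s_j}=z_j-y_j,\qquad r^{q_j}=-z_j.
\end{equation}
As long as all $t_i$ and all $x^{q_j}$ are non-negative, the gradient $g=Qr-x_-$ is
\begin{align}
g^{q_j}&=\delta_j\xi_j,\qquad\qquad g^{s_j}=-\tau\xi_j-x_-^{s_j},\label{eq:gpair}\\
g^i&=-\big(1+\tau^2+(\tau+\theta)^2\big)t_i+\tau(\tau+\theta)(t_{i-1}+t_{i+1})+\theta(z_j-y_j),\qquad i\in G_j.\label{eq:gcar}
\end{align}

\textit{Idea of the construction.} Suppose that the active carriers form an arc and have sizes $t_i$ of order $\lambda$. Three effects combine.

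First, an inactive carrier next to the arc has a positive derivative of order $\tau^2\lambda$. When the method repairs a negative coordinate, it can take the required mass from this carrier. The negative mass then spreads along the cycle and is not cancelled against positive mass.

Second, the $D$ carriers of a group act together on $q_j$. Since $\delta\theta D=2$, they push $g^{q_j}$ towards $-2\lambda$, below their own derivatives. The method raises $q_j$ while lowering new carriers, which increases $\|x\|_1$. The penalty prevents the single coordinate $s_j$ from absorbing this effect.

Third, the mass placed on $q_j$ stays there while inactive carriers remain. Indeed, \eqref{eq:gpair} gives $g^{q_j}\le(\delta/\tau)v=\tau^3v$, which is smaller than the derivative next to the arc.

As a result, whenever $\lambda$ falls by a fixed factor, the positive mass gains a fixed fraction of itself. After the cycle is exhausted, removing the accumulated negative mass takes order $\log M$ repairs per carrier. The following proposition makes this precise and is proved in Appendix~\ref{app:hard}.

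For a run on \eqref{eq:P}, let $N_k$ be the number of active carriers at $x_k$, and define the \emph{level}
\[
\lambda_k=\min_{0\le l\le k}v(x_l).
\]

\begin{prop}\label{prop:run}
There is $\alpha=\alpha(\gamma,\eta)\in(0,1]$ such that every run on \eqref{eq:P} has the following properties.
\begin{enumerate}
\item[\textup{(a)}] For all $k\ge1$, we have $cN_k\lambda_k\le\|(x_k)_-\|_1\le CN_k\lambda_k$ and
\[
\min\big\{F(x_k),\ \|Q^\top x_k\|_2^2,\ \|Q^\top(x_k)_+\|_2^2\big\}\ge cN_k\lambda_k^2.
\]
\item[\textup{(b)}] There is a finite first time $k_*$ at which all carriers are active. For $1\le k\le k_*$, we have $N_k\lambda_k\ge cN_k^{\alpha/2}$.
\item[\textup{(c)}] For $k\ge k_*$, we have $N_k=M$ and $M\lambda_k\ge cM^{\alpha/2}e^{-k/(2M)}$.
\end{enumerate}
\end{prop}

\begin{theorem}\label{thm:hard}
Let $d_0=D+3$. For every $n\ge n_0(\gamma,\eta)$ there are a $d_0$-sparse stochastic matrix with at most $n$ states and a starting vertex such that every run satisfies, for all $k\ge0$,
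\begin{align}
\min\big\{f_\gamma(x_k),\|Ax_k\|_2^2\big\}&\ge c\,n^{\alpha-1}e^{-4k/n},\label{eq:low1}\\
\|A\hat x_k\|_2^2&\ge\frac cn\min\big\{1,\,n^\alpha e^{-4k/n}\big\}.\label{eq:low2}
\end{align}
Moreover, $\sup_k\|x_k\|_1\ge cn^{\alpha/2}$. If \eqref{eq:low1} and \eqref{eq:low2} are required only up to a given finite time, the matrix can be taken irreducible and aperiodic, with constants independent of that time.
\end{theorem}
\begin{proof}
Take $J=\lfloor n/(D+2)\rfloor$. For large $n$ we have $J\ge1/\tau$ and $n/4\le M\le n$. At $k=0$, the left-hand sides of \eqref{eq:low1} and \eqref{eq:low2} are positive constants. For $k\ge1$, Proposition~\ref{prop:run}(b),(c) gives
\[
N_k\lambda_k^2\ge cN_k^{\alpha-1}e^{-k/M}\ge cn^{\alpha-1}e^{-4k/n},
\]
and \eqref{eq:low1} follows from part (a). Part (a) also gives
\[
\|A\hat x_k\|_2^2\ge\frac{cN_k\lambda_k^2}{(1+CN_k\lambda_k)^2}\ge\frac cn\min\{1,N_k\lambda_k\}^2.
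\]
We obtain \eqref{eq:low2} from (b) when $k\le k_*$ and from (c) otherwise. The norm bound follows from (a) and (b) at $k=k_*$.

For the last assertion, consider $P_\zeta=(1-\zeta)P+\zeta\Pi$, where $\Pi$ permutes all the states cyclically. For $0<\zeta<1$, this matrix is irreducible, aperiodic and $d_0$-sparse. Suppose that for a sequence $\zeta\to0$, some run on $P_\zeta$ violates one of the two bounds, with $c/2$ in place of $c$, before the given time. Pass to a subsequence along which the violated bound, the time of violation and all selected indices up to that time are the same, and the step sizes converge. By continuity, the iterates converge to an initial segment of a run on $P$. That run violates the bound with constant $c$, a contradiction.
\end{proof}

\textit{Discussion.} The function $f_\gamma$ is $(2+\gamma)$-smooth in the $\ell_1$ norm, and every minimizer $x_*$ satisfies $\|x_0-x_*\|_1\le2$. Yet \eqref{eq:low1} gives $f_\gamma(x_n)\ge cn^{\alpha-1}$. Thus the level-set radius in the $O(LR^2/k)$ rate of $\ell_1$-gradient descent cannot be replaced by the initial distance to a solution, even for these sparse objectives.

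\section{Worst-case complexity for PageRank}\label{sec:main}

Let $K_1(n,\eps)$ and $K_2(n,\eps)$ be the largest numbers of iterations needed to meet (S1) and (S2), respectively. The maximum is over all $d$-sparse stochastic matrices with at most $n$ states, all starting vertices, and all runs.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$, $0<\eta\le1/(4+4\gamma)$ and $d\ge d_0(\gamma,\eta)$. For all $n\ge2$ and $0<\eps\le1/8$,
\begin{align*}
K_1(n,\eps)&=\Theta(n\log n+\eps^{-2})&&\text{if }n\le\eps^{-2-\alpha},\\
K_2(n,\eps)&=\Theta(m\log m+\eps^{-2}),&&\text{where }m=\min\{n,\eps^{-2}\}.
\end{align*}
Each of these lower bounds holds for every run from a suitable vertex on a suitable irreducible aperiodic chain. Furthermore,
\[
c\,\eps^{-2-\alpha}\le\sup_nK_1(n,\eps)\le C\eps^{-2-2/\nu}.
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}.

For the term $\eps^{-2}$, take two states with $P_{12}=P_{21}=2\eps$, and write $x_k=\frac12(1+w_k,1-w_k)$ with $w_0=1$. While $0\le w_k\le1$,
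\[
f_\gamma(x_k)=4\eps^2w_k^2,\qquad\|A\hat x_k\|_2^2=8\eps^2w_k^2,\qquad w_{k+1}=(1-32\eta_k\eps^2)w_k.
\]
Since $\eta_k\le1/4$, we have $w_k\ge1-8k\eps^2$. Neither rule is met for $k<1/(16\eps^2)$. This also settles the cases where $n$, or respectively $m$, is bounded by a constant.

For the dimension terms, use the irreducible chain of Theorem~\ref{thm:hard} up to time $\frac\alpha{16}n\ln n$. In this range $e^{-4k/n}\ge n^{-\alpha/4}$, so
\begin{equation}\label{eq:both}
f_\gamma(x_k)\ge c_0n^{3\alpha/4-1},\qquad\|A\hat x_k\|_2^2\ge c_0/n
\end{equation}
for a constant $c_0>0$. If $n\le\eps^{-2-\alpha}$, then $\eps^2\le n^{-2/(2+\alpha)}\le n^{\alpha/2-1}$. For large $n$, rule (S1) is therefore not met in this range, and $K_1\ge cn\log n$. Taking $n=\lfloor\eps^{-2-\alpha}\rfloor$ gives the lower bound on $\sup_nK_1$.

For (S2), apply \eqref{eq:both} with $n'=\lfloor\min\{n,c_0\eps^{-2}/2\}\rfloor$ in place of $n$. This gives $K_2\ge cn'\log n'\ge cm\log m$ for large $m$.
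\end{proof}

\textit{Discussion.} By \eqref{eq:low1}, the lower bound for (S1) also holds for the rule $\|Ax_k\|_2\le\eps$, so it does not depend on including the penalty in the stopping test. The constant $d_0$ is very large and $\alpha$ is very small; we have optimized neither. The theorem describes worst-case growth rates and does not predict performance on web graphs.

\section{Conclusion}

For a fixed penalty and a sufficiently large constant degree, the iteration bound of \cite{anikin} for \texttt{NL1} is tight throughout the range $n\le\eps^{-2-\alpha}$. Testing the rounded iterate removes the dependence on the dimension, but leaves the method a logarithmic factor behind Frank--Wolfe in the worst case.

Three questions remain open. We have not found the exact exponent of $\sup_nK_1(n,\eps)$. Our degree bound depends on $\gamma$, so we do not know whether a penalty that is large relative to the degree restores $O(\eps^{-2})$ iterations. Finally, our proof does not cover exact line search.

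\begin{thebibliography}{99}\small
\bibitem{allen} Z. Allen-Zhu and L. Orecchia, \emph{Linear coupling: An ultimate unification of gradient and mirror descent}, arXiv:1407.1537.
\bibitem{anikin} A. Anikin, A. Gasnikov, A. Gornov, D. Kamzolov, Y. Maximov, and Y. Nesterov, \emph{Efficient numerical methods to solve sparse linear equations with application to PageRank}, arXiv:1508.07607.
\bibitem{beck} A. Beck, \emph{The 2-coordinate descent method for solving double-sided simplex constrained minimization problems}, J. Optim. Theory Appl. 162 (2014), pp. 892--919.
\bibitem{cohen} M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A.B. Rao, A. Sidford, and A. Vladu, \emph{Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs}, STOC, 2017.
\bibitem{dt} R.A. DeVore and V.N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math. 5 (1996), pp. 173--187.
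\bibitem{jaggi} M. Jaggi, \emph{Revisiting Frank--Wolfe: Projection-free sparse convex optimization}, ICML, 2013.
\bibitem{ks} J.M. Klusowski and J.W. Siegel, \emph{Sharp convergence rates for matching pursuit}, arXiv:2307.07679.
\bibitem{livshitz} E. Livshitz, \emph{On greedy algorithms with bounded cumulative coherence}, arXiv:0911.1500.
\bibitem{lt} E.D. Livshitz and V.N. Temlyakov, \emph{Two lower estimates in greedy approximation}, Constr. Approx. 19 (2003), pp. 509--523.
\bibitem{nutini} J. Nutini, M. Schmidt, I.H. Laradji, M. Friedlander, and H. Koepke, \emph{Coordinate descent converges faster with the Gauss--Southwell rule than random selection}, ICML, 2015.
\bibitem{ramesh} A.V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J.W. Lavington, and J. She, \emph{Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm}, arXiv:2307.01169.
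\bibitem{sx} J.W. Siegel and J. Xu, \emph{Optimal convergence rates for the orthogonal greedy algorithm}, arXiv:2106.15000.
\end{thebibliography}

\appendix
\section{Deferred Proofs in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Rule \textup{(S1)}, first bound.} We have $b_k=1+\|(x_k)_-\|_1\le1+\sqrt{2nf_k/\gamma}$, so \eqref{eq:descent} gives
\[
f_{k+1}\le f_k-c\min\{f_k/n,\ f_k^2\}.
\]
After $O(n\log n)$ iterations, $f_k\le1/n$. From then on, $1/f_k$ increases by at least $c$ per iteration. This gives $O(n\log n+\eps^{-2})$.

\emph{Rule \textup{(S1)}, second bound.} By Lemma~\ref{lem:descent}, $f_{k+1}\le f_k\exp(-2\nu h_k/b_k)$. Also $b_{k+1}\le b_k+h_k\le b_k\exp(h_k/b_k)$. Hence $f_kb_k^{2\nu}\le f_0\le1$. While $f_k>\eps^2$, we get $b_k^2\le\eps^{-2/\nu}$, and by \eqref{eq:descent} the quantity $1/f_k$ increases by at least $4\nu\eta\,\eps^{2/\nu}$ per iteration. This gives $O(\eps^{-2-2/\nu})$.

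\emph{Rule \textup{(S2)}.} The rows of $P$ sum to $1$ and its columns sum to at most $d$, so $\|A\|_2\le1+\sqrt d$. Therefore
\[
\|A\hat x_k\|_2^2\le b_k^{-2}\big(\|Ax_k\|_2+(1+\sqrt d)\|(x_k)_-\|_2\big)^2\le C_df_k/b_k^2,
\]
where $C_d$ depends on $d$ and $\gamma$. Since $b_k\ge1$, the first bound for (S1) shows that (S2) is met within $O(n\log n+\eps^{-2})$ iterations.

On the other hand, as long as (S2) fails, we have $f_k\ge f_k/b_k^2>\eps^2/C_d$. Then \eqref{eq:descent} gives $f_{k+1}\le(1-4\nu\eta\eps^2/C_d)f_k$. This can last for only $O(\eps^{-2}\log(1/\eps))$ iterations. The smaller of the two bounds is $O(m\log m+\eps^{-2})$.
\end{proof}

\section{Deferred Proofs in Section~\ref{sec:hard}}\label{app:hard}

We first show that all iterates have a common shape, and then estimate their growth. The numerical inequalities below use only $\tau\le\kappa/100\le1/400$.

Let $n_j$ be the number of active carriers in $G_j$. Let $\bar t_j$ be the average of $t_i$ over these carriers, with $\bar t_j=0$ if $n_j=0$. Put
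\[
p_j=\delta_jx^{q_j}-\tau x_+^{s_j}=z_j-\tau x_-^{s_j}.
\]

\begin{definition}
For $\lambda>0$, a point $x$ with $e^\top x=1$ is \emph{$\lambda$-regular} if:
\begin{itemize}
\item[(R1)] the active carriers form a non-empty arc, possibly the whole cycle, and satisfy $\kappa\lambda\le t_i\le(1+\tau)\lambda$, while the other carriers have $t_i=0$;
\item[(R2)] $x^{q_j}\ge0$ and $z_j\ge0$ for all $j$, and $x^{q_j}=x^{s_j}=0$ whenever $n_j=0$;
\item[(R3)] $-\frac52\lambda\le g^{s_j}\le\tau\bar t_j$ for all $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:grad}
At a $\lambda$-regular point, for all blocks $j$ and all carriers $i$,
\begin{gather}
0\le y_j\le2(1+\tau)\lambda/\delta,\qquad-y_j\le\xi_j\le\tfrac52\lambda/\tau,\qquad x_-^{s_j}\le3\tau\lambda/\delta,\label{eq:sizes}\\
-2(1+\tau)\lambda\le g^{q_j}\le\tfrac52\tau^3\lambda,\qquad|g^i+t_i|\le5\tau^2\lambda.\label{eq:grads}
\end{gather}
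Moreover, $v\le\frac52\lambda$ and $0\le u\le2\tau\lambda$. If some carrier is inactive, every maximizer of $g$ is either an inactive carrier adjacent to the arc or a state $s_j$ with $n_j>0$. If all carriers are active, every maximizer is some $q_j$ or $s_j$.
\end{lemma}
\begin{proof}
The bound on $y_j$ follows from (R1) and $\theta D=2/\delta$. Next, $\xi_j\ge-y_j$ because $z_j\ge0$, and $\tau\xi_j\le-g^{s_j}\le\frac52\lambda$. Also
\[
x_-^{s_j}=-g^{s_j}-\tau\xi_j\le\tfrac52\lambda+\tau y_j\le3\tau\lambda/\delta.
\]
The bounds on $g^{q_j}$ follow from \eqref{eq:gpair} and $\delta_j\le\delta$. Since $z_j-y_j=(\xi_j-y_j)/2$, the last term of \eqref{eq:gcar} is at most $3\theta\lambda/\delta=3\tau^3\lambda$ in absolute value. This proves the bound on $g^i+t_i$. The upper bounds on $u$ and $v$ now follow from (R1), (R3) and \eqref{eq:grads}. Active carriers have negative derivatives.

Suppose that some carrier is inactive. By \eqref{eq:gcar}, an inactive carrier adjacent to the arc has
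\[
g^i\ge\kappa\tau^2\lambda-3\tau^3\lambda>3\tau^3\lambda.
\]
All other inactive carriers and all $q_j$ have derivative at most $3\tau^3\lambda$, and $g^{s_j}=0$ if $n_j=0$. This proves the claims in this case.

Suppose that all carriers are active. It remains to show that $u\ge0$. If $u<0$, then \eqref{eq:gpair} gives $\xi_j<0$ and $x^{s_j}<0$ for every $j$. Hence $\delta_jx^{q_j}<z_j<y_j/2$, that is,
\[
x^{q_j}<\frac\theta{2\delta_j}\sum_{i\in G_j}t_i.
\]
The coefficient is $3/2$ for $j=1$ and less than $1/2$ otherwise. Summing all coordinates, we get
\[
e^\top x<\frac12\sum_{i\in G_1}t_i-\frac12\sum_{i\notin G_1}t_i\le\frac{D\lambda}2\big(1+\tau-(J-1)\kappa\big)<0.
\]
This contradicts $e^\top x=1$.
\end{proof}

\begin{lemma}\label{lem:level}
If $x$ is $\lambda$-regular and $v<\lambda$, then $v\ge\kappa\lambda/2$ and $x$ is $v$-regular.
\end{lemma}
\begin{proof}
Let $t=\max_it_i\ge\kappa\lambda$. By \eqref{eq:grads},
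\[
v\ge t-5\tau^2\lambda\ge(1-5\tau^2/\kappa)t\ge t/(1+\tau).
\]
This gives $v\ge\kappa\lambda/2$ and the upper bound in (R1) with $v$ in place of $\lambda$. The lower bound in (R3) holds because $g\ge-v$. The other conditions are unchanged or weaker.
\end{proof}

\begin{lemma}\label{lem:step}
Let $x$ be $\lambda$-regular with $v\ge\lambda$, and mark quantities after one step with a prime. Then $x'$ is $\lambda$-regular. In addition:
\begin{enumerate}
\item[\textup{(i)}] no active carrier is lowered, and a raised carrier is active and has $t_i'\ge0.7\max\{t_i,\lambda\}$;
\item[\textup{(ii)}] $p_j'\ge\min\{p_j,\lambda\}$ for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:h} and Lemma~\ref{lem:grad},
\[
\kappa\lambda\le h\le0.26\,v\le0.65\,\lambda.
\]
The lowered coordinate is described in Lemma~\ref{lem:grad}. The raised coordinate has derivative $-v\le-\lambda$. It is therefore an active carrier, or a state $q_j$ or $s_j$ with $n_j>0$. In particular, a pair $q_j,s_j$ with $n_j=0$ is not changed.

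\emph{Condition \textup{(R1)} and claim \textup{(i)}.} A lowered carrier is inactive and adjacent to the arc, and it gets $t_i'=h\in[\kappa\lambda,\lambda]$. A raised carrier has $t_i\ge v-5\tau^2\lambda\ge0.99v$. Thus $t_i'=t_i-h$ is at least $0.7t_i$ and at least $0.7\lambda$.

\emph{Condition \textup{(R2)} and claim \textup{(ii)}.} Note that $z_j\ge p_j$ and $\delta_jx^{q_j}\ge p_j$ at any point. There are three cases.
\begin{itemize}
\item The state $q_j$ is lowered. Then all carriers are active and $g^{q_j}=u\ge0$, so $\xi_j\ge0$. Hence $z_j\ge y_j/2\ge\kappa\lambda/\delta$ and $x_-^{s_j}\le-g^{s_j}\le\frac52\lambda$. It follows that
\[
p_j'\ge p_j-(\delta+\tau)h\ge\kappa\lambda/\delta-\tfrac52\tau\lambda-2\tau\lambda\ge\lambda.
\]
\item The state $q_j$ is not lowered, and $s_j$ is raised. If $x^{s_j}+h\le0$, then $p_j'=p_j=\delta_jx^{q_j}\ge0$. Otherwise $x_-^{s_j}<h$, so
\[
2\tau z_j\ge\tau\xi_j=v-x_-^{s_j}\ge0.7\lambda,\qquad p_j'=z_j-\tau h\ge\lambda.
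\]
\item In the remaining case, none of $x^{q_j}$, $z_j$ and $p_j$ decreases.
\end{itemize}
In each case (R2) and (ii) hold at $x'$.

\emph{Condition \textup{(R3)}.} We have
\[
g^{s_j}=\big(2\tau^2x^{s_j}-x_-^{s_j}\big)-2\tau\delta_jx^{q_j}-\tau\theta\sum_{i\in G_j}x^i.
\]
Raising $s_j$ increases this derivative by at most $(1+2\tau^2)h$. Raising $q_j$ or a carrier in $G_j$ decreases it by at most $\tau^3\lambda$, and for a carrier the decrease is exactly $\tau\theta h$. Lowering a coordinate has the opposite effect, with the same bounds. The effects of the two moves add.

For the upper bound in (R3), we distinguish the following cases.
\begin{itemize}
\item The state $s_j$ is raised. Then $(g^{s_j})'\le-v+(1+2\tau^2)h+\tau^3\lambda<0$.
\item The state $s_j$ is not raised, and $q_j$ or a carrier in $G_j$ is lowered. Then $g^{s_j}\le u\le5\tau^2\lambda$ by \eqref{eq:grads}. Since $n_j'>0$,
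\[
(g^{s_j})'\le6\tau^2\lambda\le\tau\kappa\lambda\le\tau\bar t_j'.
\]
\item Otherwise, neither move increases $g^{s_j}$, and $n_j'=n_j$. The average $\bar t_j$ changes only if a carrier in $G_j$ is raised. In that event $g^{s_j}$ falls by at least $\tau\theta h$, and $\tau\bar t_j$ falls by $\tau h/n_j$. This preserves the bound if $\theta n_j\ge1$. If $\theta n_j<1$, we use $z_j'\ge0$ instead:
\[
(g^{s_j})'\le-\tau\xi_j'\le\tau y_j'=\tau\theta n_j\bar t_j'\le\tau\bar t_j'.
\]
\end{itemize}
For the lower bound in (R3), the cases are as follows.
\begin{itemize}
\item The state $s_j$ is lowered. Then $g^{s_j}=u\ge0$, so $(g^{s_j})'\ge-(1+2\tau^2)h-\tau^3\lambda\ge-\lambda$.
\item The state $s_j$ is not lowered, and $q_j$ or a carrier in $G_j$ is raised. Then $v\le2(1+\tau)\lambda$ by \eqref{eq:grads} and (R1). Hence $(g^{s_j})'\ge-v-\tau^3\lambda\ge-\frac52\lambda$.
\item Otherwise, $g^{s_j}$ does not decrease.\qedhere
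\end{itemize}
\end{proof}

Call block $j$ \emph{charged} at time $k$ if $p_j(x_k)\ge\lambda_k$, and \emph{full} if all its carriers are active.

\begin{lemma}\label{lem:reg}
In every run, for all $k\ge1$, the point $x_k$ is $\lambda_k$-regular and $\lambda_k\ge\kappa\lambda_{k-1}/2$. Block $1$ is charged at time $1$, and a block that is charged at a time $k\ge1$ stays charged. Finally, $\lambda_k\to0$.
\end{lemma}
\begin{proof}
At $x_0=e_{q_1}$, the non-zero derivatives are
\[
g^{s_1}=-2\tau\delta_1,\qquad g^{q_1}=2\delta_1^2=\tfrac23\theta\delta_1,\qquad g^i=\theta\delta_1\quad(i\in G_1).
\]
So $\lambda_0=2\tau\delta_1$. The first step raises $s_1$ and lowers a carrier in $G_1$, with $\kappa\lambda_0\le h\le0.26\lambda_0$. After this step,
\[
p_1=z_1=\delta_1-\tau h\ge\lambda_0,\qquad g^{s_1}=-\lambda_0+(2\tau^2+\tau\theta)h\in[-\lambda_0,0].
\]
Thus $x_1$ is $\lambda_0$-regular, and block $1$ is charged at time $1$.

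If $x_k$ is $\lambda_{k-1}$-regular, then Lemma~\ref{lem:level} shows that it is $\lambda_k$-regular and that $\lambda_k\ge\kappa\lambda_{k-1}/2$. Since $v(x_k)\ge\lambda_k$, Lemma~\ref{lem:step} shows that $x_{k+1}$ is $\lambda_k$-regular. Part (ii) of that lemma shows that charged blocks stay charged.

By \eqref{eq:descent}, $\omega_k\to0$. Since $u\ge0$, we have $\lambda_k\le\omega_k/\gamma$, so $\lambda_k\to0$.
\end{proof}

We now divide time into epochs. Let $R=4/\kappa^2$. For $l\ge1$, let $k_l$ be the first time at which $\lambda_k\le\lambda_0R^{-l}$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:epoch}
\tfrac\kappa2\lambda_0R^{-l}\le\lambda_{k_l}\le\lambda_0R^{-l},\qquad v(x_{k_l})=\lambda_{k_l},\qquad\lambda_{k_{l+1}}\le\tfrac\kappa2\lambda_{k_l}.
\end{equation}
Let $B_l$ be the number of full blocks $j\ge2$ at time $k_l$, and put $B_0=0$. An arc meets at most two groups that it does not contain, so
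\begin{equation}\label{eq:NB}
B_l\le N_{k_l}\le(B_l+3)D.
\end{equation}

\begin{lemma}\label{lem:charge}
A block $j\ge2$ that is full at time $k_l$ is charged at time $k_{l+1}$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_{k_{l+1}}$. Each carrier in $G_j$ has $t_i\ge\kappa\lambda_{k_l}\ge2\lambda$ at time $k_l$, and $t_i\le(1+\tau)\lambda$ at time $k_{l+1}$. It is therefore raised in between. Applying Lemma~\ref{lem:step}(i) to the last such step, we get $t_i\ge0.7\lambda$ at time $k_{l+1}$. Hence $\delta y_j\ge1.4\lambda$ at that time.

By \eqref{eq:epoch}, we also have $\delta(2z_j-y_j)=g^{q_j}\ge-\lambda$. So $z_j\ge0.2\lambda/\delta$, and \eqref{eq:sizes} gives $p_j\ge(0.2-3\tau^2)\lambda/\delta\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
\emph{Part \textup{(a)}.} By regularity, \eqref{eq:r} and \eqref{eq:sizes}, each of the vectors $(x_k)_-$ and $r=Q^\top x_k$ has at most $CN_k$ non-zero entries, all of absolute value at most $C\lambda_k$. Conversely, every active carrier has $t_i\ge\kappa\lambda_k$. Since $r^{s_j}+r^{q_j}=-y_j$, we also have
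\[
\|r\|_2^2\ge\tfrac12\sum_jy_j^2\ge\tfrac12\theta^2\sum_it_i^2.
\]
This proves the bounds on $\|(x_k)_-\|_1$ and $\|Q^\top x_k\|_2^2$. It also gives $cN_k\lambda_k^2\le F(x_k)\le CN_k\lambda_k^2$.

As $F$ does not increase along a run, $N_k\lambda_k^2\le CN_{k'}\lambda_{k'}^2$ for $1\le k'\le k$. Taking $k'=1$ and $k'=k_l$, respectively, we get
\begin{equation}\label{eq:Nup}
N_k\le C\lambda_k^{-2}\quad\text{for all }k\ge1,\qquad N_k\le CN_{k_l}\quad\text{for }k_l\le k<k_{l+2}.
\end{equation}

We claim that at least $cN_k$ blocks are charged at every time $k\ge1$. If $k<k_2$, then $N_k\le C$ by \eqref{eq:Nup}, and block $1$ is charged. If $k_{l+1}\le k<k_{l+2}$ with $l\ge1$, then at least $B_l+1$ blocks are charged by Lemmas~\ref{lem:reg} and~\ref{lem:charge}. By \eqref{eq:NB} and \eqref{eq:Nup}, $B_l+1\ge cN_k$. This proves the claim.

The vector $(x_k)_+$ vanishes on the carriers, so $Q^\top(x_k)_+$ has entries $p_j$ at $s_j$ and $-p_j$ at $q_j$. The claim gives $\|Q^\top(x_k)_+\|_2^2\ge cN_k\lambda_k^2$.

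\emph{Part \textup{(b)}.} For the moment, allow $k_*=\infty$. By Lemma~\ref{lem:grad} and the description of the first step, no state $q_j$ is lowered before time $k_*$. For $1\le k\le k_*$ we therefore have $x_k^{q_1}\ge1$. By \eqref{eq:sizes},
\[
2\tau x_k^{s_1}=2\delta_1x_k^{q_1}-y_1-\xi_1\ge2\delta_1-C\lambda_k.
\]
Using $e^\top x_k=1$, we obtain
\begin{equation}\label{eq:mass}
\|(x_k)_-\|_1=\|(x_k)_+\|_1-1\ge\frac{\delta_1}\tau-C\lambda_k+\sum_{j\ge2}x_k^{q_j}.
\end{equation}

Let $k_l\le k_*$ and $1\le i<l$. Consider the $B_i-B_{i-1}$ blocks $j\ge2$ that are counted in $B_i$ for the first time. By Lemma~\ref{lem:charge}, each of them has
\[
x^{q_j}\ge p_j/\delta\ge\lambda_{k_{i+1}}\ge cR^{-i}
\]
at time $k_{i+1}$. The bound $x^{q_j}\ge cR^{-i}$ still holds at time $k_l$, because $q_j$ has not been lowered. Combining \eqref{eq:mass} with part (a) and \eqref{eq:NB} gives
\[
C(B_l+3)R^{-l}\ge c-CR^{-l}+c\sum_{i=1}^{l-1}(B_i-B_{i-1})R^{-i}.
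\]
Put $\beta_i=B_iR^{-i}$. The last sum is at least $(1-1/R)\sum_{i<l}\beta_i$. Hence there are constants $c_1>0$ and $l_0\ge1$, independent of $J$ and of the run, such that
\[
\beta_l\ge c_1\Big(1+\sum_{i<l}\beta_i\Big)\qquad\text{whenever }l\ge l_0\text{ and }k_l\le k_*.
\]
By induction, $\beta_l\ge c_1(1+c_1)^{l-l_0}$ for these $l$.

Set $\alpha=\min\{1,\ln(1+c_1)/\ln R\}$. Suppose that $k\le k_*$ and $k_l\le k<k_{l+1}$ with $l\ge l_0$. Then
\[
N_k\lambda_k\ge B_l\lambda_0R^{-l-1}\ge cR^{\alpha l}\ge cN_k^{\alpha/2},
\]
where the last step uses $N_k\le CR^{2l}$ from \eqref{eq:Nup}. For $1\le k<k_{l_0}$ we have $\lambda_k\ge c$, and the same conclusion is immediate. If $k_*$ were infinite, we would get $\lambda_k\ge c/M$ for all $k$, contrary to Lemma~\ref{lem:reg}. So $k_*$ is finite.

\emph{Part \textup{(c)}.} By Lemma~\ref{lem:step}(i), active carriers stay active. Between times $k_*$ and $k$, some carrier $i$ is raised at most $k/M$ times. Each raise multiplies $t_i$ by at least $0.7>e^{-1/2}$. By (R1) at both times,
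\[
(1+\tau)\lambda_k\ge t_i(x_k)\ge e^{-k/(2M)}\kappa\lambda_{k_*}.
\]
Finally, $M\lambda_{k_*}\ge cM^{\alpha/2}$ by part (b).
\end{proof}

\end{document}
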